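# Scheduling Bipartite Tournaments Is NP-Hard on Two Parallel Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bipartite Traveling Tournament Problem (BTTP) asks for an inter-league schedule of minimum total travel distance. Hoshino and Kawarabayashi proved that BTTP and its uniform variant BTTP\* are NP-complete. Their proof uses a specially built metric in which it is already hard to find the best route for a single team.

We prove that both problems are strongly NP-hard in the Euclidean plane, even when all teams lie on two parallel lines, one league occupies only three venues, and an optimal route for each individual team is supplied with the input. Coordinating the teams is therefore a source of hardness by itself. For general metrics, we prove that both problems are NP-hard to approximate within a factor of $1.0001$, even when all nonzero distances belong to $\{2,3,4\}$.

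## 1. Introduction

Suppose that two sports leagues $X$ and $Y$, with $n$ teams apiece, set aside $2n$ consecutive time slots for inter-league play. Every team must visit every team of the other league, and can save distance by combining up to three visits into one road trip. A scheduler has two tasks. The first is *routing*: grouping each team's away games into short trips. The second is *timetabling*: fitting these trips together so that every host is at home and receives one visitor at a time.

Minimizing total travel in this setting is the *Bipartite Traveling Tournament Problem* (BTTP), the two-league version of the Traveling Tournament Problem, or TTP (Easton, Nemhauser, & Trick, 2001). Hoshino and Kawarabayashi (2011) introduced BTTP and applied it to Japanese baseball and American basketball. Their main theorem states that BTTP is NP-complete, as is the variant BTTP\* in which all teams of a league are at home simultaneously.

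For the single-league TTP, NP-hardness (Thielen & Westphal, 2011) has since been strengthened to APX-hardness, both without a limit on trip length (Bendayan, Cheriyan, & Cheung, 2023) and with any fixed limit of at least three (Zhao & Xiao, 2023). Later work on BTTP has been algorithmic. For metric distances there is a $(2+\varepsilon)$-approximation when $3$ divides $n$ (Hoshino & Kawarabayashi, 2013) and a $(3/2+\varepsilon)$-approximation for general $n$ (Zhao & Xiao, 2025). To our knowledge, the 2011 theorem has remained the strongest published hardness result for BTTP.

That theorem encodes a boolean formula in the routing problem of one team, using an abstract distance matrix. It does not address teams located on a map, or instances in which routing is easy. Such instances appear to be difficult too. For example, the TTP benchmarks with collinear teams (Hoshino & Kawarabayashi, 2012) are unsolved beyond ten teams (Van Bulck, Yang, Goossens, & Trick, 2026).

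Our aim is to show that BTTP stays hard when its geometry is nearly one-dimensional and its routing problems have already been solved. We place the teams on two parallel lines so that some teams of $X$ prefer one grouping of $Y$ into triples, while the others prefer a shifted grouping. The two groupings interlock along long chains. In any three slots devoted to road trips of $X$, each chain must receive either no visitors of the first kind or a prescribed number of them. Timetabling thereby becomes a bin packing problem.

In Section 2, we give the definitions. In Section 3, we prove that BTTP and BTTP\* are strongly NP-hard on two parallel lines. In Section 4, we prove that for general metrics neither problem has a polynomial-time approximation scheme unless P = NP. In Section 5, we show that the second line is needed for a reduction of our kind. On one line, if $X$ splits into triples sharing a venue, then the best schedule consisting of three-game trips can be found in polynomial time. In Section 6, we list some open problems.

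## 2. Definitions

Let $D_{p,q}$ denote the distance between the venues of teams $p$ and $q$. All our distances are symmetric and satisfy the triangle inequality, and different teams may share a venue. A *schedule* pairs the teams of $X$ with those of $Y$ in each of $2n$ slots, subject to three conditions:

(a) *at-most-three*: Every run of home games or of away games has length at most three.

(b) *no-repeat*: Two teams never meet in consecutive slots.

(c) *each-venue*: Each $x\in X$ and $y\in Y$ meet once at the venue of $x$ and once at the venue of $y$.

Teams start and finish at home, and travel directly between the venues of consecutive games. BTTP asks for a schedule of minimum total distance. A schedule is *uniform* if in every slot one entire league is at home, and BTTP\* is the restriction to uniform schedules. We write $TLB$ and $TLB^*$ for the two optimal values, so that $TLB\le TLB^*$.

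A *trip* is a maximal run of away games. It is *full* if it has three games, and a schedule is *full* if all its trips are. A full trip visiting $p,q,r$ in this order has *middle* $q$ and *ends* $p,r$. Its length does not change when it is reversed.

An *itinerary* of a team $t$ is a partition of the opposite league into ordered trips of at most three games. The *individual lower bound* $ILB_t$ is the length of a shortest itinerary of $t$. Clearly $TLB\ge\sum_t ILB_t$.

Throughout the paper, $n=3m$. We call $X$ *clustered* if it can be partitioned into $m$ triples, each consisting of three teams with a common venue.

Any trip is at least twice as long as the distance to its farthest host. This gives the standard bound (see Miyashiro, Matsui, & Imahori, 2012)

$$ILB_y\ \ge\ \frac23\sum_{x\in X}D_{x,y}\qquad (y\in Y). \tag{1}$$

Equality holds when $X$ is clustered. By the same argument, an itinerary of $y$ containing a trip that is not full exceeds the right side of (1) by at least $\frac13\min_x D_{x,y}$.

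**Definition 1.** *A* plan *assigns to each $x\in X$ and each* round *$j\in\{1,\dots,m\}$ a triple of $Y$ with a designated middle, so that*

(1) *the $m$ triples assigned to each $x$ partition $Y$;*

(2) *in each round, every $y\in Y$ is a middle exactly once and an end exactly twice.*

## 3. Theoretical Results

We reduce from the following problem, which we call REGULAR PACKING.

INSTANCE: A positive integer $B$ and $k$ items with positive integer weights $w_1,\dots,w_k$, all written in unary. Let $m=w_1+\dots+w_k$.

QUESTION: Are there *bins* $J_1,\dots,J_m\subseteq\{1,\dots,k\}$ such that

(a) every bin has total weight exactly $B$, and

(b) every item belongs to exactly $B$ bins?

This is a special case of bin packing with repeated items (Baghel, Ravsky, & Segal-Halevi, 2023), in which the number of repetitions equals the capacity. By Lemma 3 below, we may assume that

$$3\mid B,\qquad B\mid m,\qquad m\ge 100,\qquad w_i\ge4\ \text{ for all } i. \tag{2}$$

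From such an instance we construct two leagues of $n=3m$ teams. Set

$$\sigma=n^{11},\qquad K=n^{14},\qquad H=n^{19},\qquad H'=n^{32}.$$

Every venue lies on the *lower line*, at height $0$, or on the *upper line*, at height $3K$. Distances are Euclidean, and $s(p)$ denotes the abscissa of $p$.

An item of weight $w$ is represented by the *gadget* of $3w$ teams in Table 1, where

$$\Delta=2K+2(w-2)\sigma-2 .$$

| Team | Line | Abscissa |
|---|---|---|
| $z_l\quad(1\le l\le 3w-4)$ | upper | $(l-2)\sigma$ |
| $z_{3w-3}$ | upper | $\Delta$ |
| $a$ | lower | $-4K$ |
| $b$ | lower | $0$ |
| $c$ | lower | $\Delta$ |

Table 1: The gadget for an item of weight $w$.

League $Y$ is the union of the $k$ gadgets, with the $i^{\text{th}}$ translated to the right by $10nKi$. Each gadget has width at most $7K$, and all abscissas of $Y$ lie in $[0,H]$.

League $X$ consists of three groups on the lower line:

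- $X_1$ has $B$ teams at $(-H,0)$;
- $X_2$ has $2m-B$ teams at $(-H',0)$;
- $X_3$ has $m$ teams at $(H',0)$.

By (2), $X$ is clustered. The idea of concentrating one league at three venues, so that visiting it is easy, comes from Hoshino and Kawarabayashi (2011).

**Definition 2.** *We partition each gadget into $w$ triples in two ways.*

(1) *The $P$-triples are $\{a,z_1,z_2\}$, the sets $\{z_{3l},z_{3l+1},z_{3l+2}\}$ for $1\le l\le w-2$, and $\{b,c,z_{3w-3}\}$. Their* standard middles *are $z_2$, $z_{3l+1}$ and $c$, respectively.*

(2) *The $Q$-triples are the sets $\{z_{3l+1},z_{3l+2},z_{3l+3}\}$ for $0\le l\le w-2$, and $\{a,b,c\}$. Each lies on one line, and so has a* left*, a* central *and a* right *member.*

The value of $\Delta$ makes the two partitions almost equally good for a visitor from the far left, with a small advantage for $Q$. The teams of $X_1$ are nearer, and approach the upper line at a slightly larger angle. This is enough to reverse their preference.

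We need five lemmas. The first four are proved in Appendix A.

**Lemma 1.** *Every full schedule is uniform. Assigning the $j^{\text{th}}$ trip of each $x\in X$ to round $j$ yields a plan.*

**Lemma 2.** *Suppose that $X$ is clustered. From any plan, one can construct in polynomial time a full uniform schedule in which the teams of $X$ make the planned trips and every $y\in Y$ travels exactly $ILB_y$.*

**Lemma 3.** *REGULAR PACKING is NP-hard, even for instances satisfying (2).*

**Lemma 4.** *In the constructed instance, the following hold.*

(i) *For $x\in X_1$, the $P$-triples with their standard middles form an optimal itinerary. Every itinerary of length at most $ILB_x+3$ consists of the $P$-triples, and has $c$ as a middle in every gadget.*

(ii) *For $x\in X_2\cup X_3$, the $Q$-triples with central middles form an optimal itinerary. Every itinerary of length at most $ILB_x+3$ consists of the $Q$-triples.*

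(iii) *An itinerary consisting of the $Q$-triples has length at most $ILB_x+n^{-2}$ if $x\in X_2$ and no middle is a left member, or if $x\in X_3$ and no middle is a right member.*

The last lemma turns a packing into a tournament.

**Lemma 5.** *If the packing instance has a solution, then $TLB^*\le\sum_t ILB_t+1$.*

*Proof.* Let $J_1,\dots,J_m$ be a solution, and call gadget $i$ *active* in round $j$ if $i\in J_j$. Split $X_2$ into a set $X_2'$ of $m$ teams and a set $X_2''$ of $m-B$ teams.

We first assign the triples. There are $m$ $Q$-triples in all. Using a Latin square of order $m$, let each team of $X_3$ visit each of them once, with every $Q$-triple receiving one such visitor per round. Do the same for $X_2'$.

Next form the bipartite graph that joins each round to the $P$-triples of its active gadgets. Conditions (a) and (b) of the packing say that this graph is $B$-regular. By König's edge-colouring theorem, it splits into $B$ perfect matchings, and we give one to each team of $X_1$. Likewise, the graph that joins each round to the $Q$-triples of its inactive gadgets is $(m-B)$-regular. We split it into perfect matchings and give one to each team of $X_2''$.

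We now choose the middles. In an inactive gadget, each $Q$-triple has one visitor from each of $X_3$, $X_2''$ and $X_2'$. These take its left, central and right member as their middle, respectively.

In an active gadget, the visitors from $X_1$ use the standard middles, of which each $Q$-triple contains exactly one. The other two members of the $Q$-triple become the middles of its visitors from $X_3$ and $X_2'$, as in Table 2.

| $Q$-triple | Middle for $X_1$ | Middle for $X_3$ | Middle for $X_2'$ |
|---|---|---|---|
| $\{z_1,z_2,z_3\}$ | $z_2$ | $z_1$ | $z_3$ |
| $\{z_{3l+1},z_{3l+2},z_{3l+3}\}$, $l\ge1$ | $z_{3l+1}$ | $z_{3l+2}$ | $z_{3l+3}$ |
| $\{a,b,c\}$ | $c$ | $a$ | $b$ |

Table 2: The middles in an active gadget.

In every round, each $y\in Y$ lies in three assigned triples and is the middle of exactly one. We therefore have a plan. No team of $X_2$ has a left middle, and no team of $X_3$ has a right middle. By Lemma 4, every $x\in X$ travels at most $ILB_x+n^{-2}$. Lemma 2 now gives the required schedule. □

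We can now prove our main theorem.

**Theorem 1.** *BTTP and BTTP\* are strongly NP-hard in the Euclidean plane. More precisely, it is NP-hard to distinguish*

$$TLB^*\le\sum_t ILB_t+1\qquad\text{from}\qquad TLB>\sum_t ILB_t+3,$$

*even when all venues lie on two parallel lines and have integer coordinates bounded by a polynomial in $n$, league $X$ is clustered and occupies three venues, and an optimal itinerary of every team is given.*

*Proof.* The construction takes polynomial time, since the weights are written in unary. Optimal itineraries for $X$ are given by Lemma 4. For $y\in Y$, it is optimal to visit the triples of $X$ that share a venue. By Lemmas 3 and 5, it remains to obtain a packing from any schedule of total distance at most $\sum_t ILB_t+3$.

In such a schedule, every team $t$ travels at most $ILB_t+3$. The trips of $Y$ are full by the remark following (1), because the leagues are at distance at least $H$. By Lemma 4, the teams of $X_1$ visit the $P$-triples and the other teams of $X$ visit the $Q$-triples. The schedule is thus full, and Lemma 1 yields a plan.

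Fix a round $j$ and a gadget $i$, and let $\nu(S)$ be the number of teams assigned the triple $S$ in this round. Each team of $Y$ is visited three times, and lies in one $P$-triple and one $Q$-triple. Hence $\nu(S)+\nu(S')=3$ whenever a $P$-triple $S$ meets a $Q$-triple $S'$. The sequence

$$\{a,z_1,z_2\},\ \{z_1,z_2,z_3\},\ \{z_3,z_4,z_5\},\ \dots,\ \{z_{3w_i-5},z_{3w_i-4},z_{3w_i-3}\},\ \{b,c,z_{3w_i-3}\}$$

alternates between the two kinds and contains every $P$-triple of the gadget, and its consecutive terms intersect. So $\nu$ takes a common value $\nu_{ij}$ on these $w_i$ $P$-triples. Every visitor to the last one has $c$ as its middle, and so $\nu_{ij}\in\{0,1\}$.

Define $J_j=\{i:\nu_{ij}=1\}$. Each of the $B$ teams of $X_1$ makes one trip in round $j$, so $\sum_{i\in J_j}w_i=B$. Each of them visits any given $P$-triple exactly once, so $\sum_j\nu_{ij}=B$ for every $i$. Therefore $J_1,\dots,J_m$ solve the packing instance.

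Finally, from the optimal itineraries we can compute $\sum_t ILB_t$ to within $\frac12$ in polynomial time. We can thus find an integer threshold between $\sum_t ILB_t+1$ and $\sum_t ILB_t+3$. Since $TLB\le TLB^*$, the decision versions of both problems are strongly NP-hard. □

Neither shared venues nor irrational distances are needed for NP-hardness. Multiply all coordinates by $n^5$, spread each group of $X$ over consecutive integer points of the lower line, and round all distances up. The length of any schedule changes by $O(n^3)$ from its scaled value, whereas the gap has become $2n^5$. Hence both problems are strongly NP-complete for the rounded Euclidean distances of $2n$ distinct points on two parallel lines.

## 4. Hardness of Approximation

The gap in Theorem 1 is tiny compared with the total distance. For general metrics we now obtain a constant relative gap. As in Hoshino and Kawarabayashi (2011), one third of a league faces a hard routing problem, and the other two thirds visit the same triples in rotated orders.

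An instance of *two-occurrence 3-dimensional matching* consists of disjoint sets $A_1,A_2,C$ of size $q$ and a set $U\subseteq A_1\times A_2\times C$, with every element in exactly two members of $U$. Thus $|U|=2q$. Let $\mu$ be the largest number of pairwise disjoint members of $U$. It is NP-hard to distinguish $\mu\ge0.979q$ from $\mu\le0.97q$ (Chlebík & Chlebíková, 2006, 2009; see also Ray, 2021, Theorem 1). By taking three disjoint copies, we may assume that $3\mid q$.

Let $C'=\{c':c\in C\}$ be a copy of $C$, and put

$$Z=A_1\cup A_2\cup C',\qquad Y=Z\cup U\cup C.$$

Then $n=6q$ and $m=2q$. The following pairs of distinct teams are *near*, and are at distance $2$:

(1) any two teams of $Z$;

(2) any two of $c,c',u,u'$, where $u$ and $u'$ are the members of $U$ containing $c\in C$;

(3) the pairs $\{u,a_1\}$ and $\{u,a_2\}$, for each $u=(a_1,a_2,c)\in U$.

All other pairs in $Y$ are at distance $4$.

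League $X$ has two venues, at distance $2$ from each other. The first holds $2q$ teams, and is at distance $2$, $3$ and $4$ from the teams of $Z$, $U$ and $C$, respectively. The second holds $4q$ teams, and is at distance $2$ from every team of $Y$. Thus $X$ is clustered. The triangle inequality holds because every nonzero distance lies between $2$ and $4$.

**Lemma 6.** *For this instance, $TLB=TLB^*=2q\left(\frac{230}{3}q-\mu\right)$.*

*Proof.* By (1), the teams of $Y$ together travel at least $\frac23(2q\cdot16q+4q\cdot12q)=\frac{160}{3}q^2$. A team at the second venue travels along at least $n+m=8q$ legs, and so covers at least $16q$.

Let $x$ be at the first venue, so that $\sum_{y}D_{x,y}=16q$. Define the *surplus* of a trip of $x$ as its length minus the sum of the distances from $x$ to its hosts. Trips with one or two games have surplus at least $2$. A full trip $(y_1,y_2,y_3)$ has surplus $D_{y_1,y_2}+D_{y_2,y_3}-D_{x,y_2}$. Call its middle *good* if it is near both ends. The surplus is $0$ for a good middle in $C$, is $1$ for a good middle in $U$, and is at least $2$ otherwise. There are at least $2q$ trips. So an itinerary with $g_C$ good middles in $C$ and $g_U$ in $U$ has length at least

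$$20q-(2g_C+g_U).$$

Consider $c\in C$ and its two members $u,u'\in U$. If $c$ is not a good middle, these three teams contribute at most $2$ to $2g_C+g_U$. If $c$ is a good middle, its ends are two of $c',u,u'$, so they contribute at most $3$. Equality requires one of $u,u'$, say $u=(a_1,a_2,c)$, to be a good middle while $c$ has ends $c'$ and $u'$. The ends of $u$ are then $a_1$ and $a_2$. The members $u$ arising in this way are pairwise disjoint. Hence $2g_C+g_U\le2q+\mu$, and $ILB_x\ge18q-\mu$. Summing over all teams gives

$$TLB\ \ge\ \tfrac{160}{3}q^2+4q\cdot16q+2q(18q-\mu)=2q\left(\tfrac{230}{3}q-\mu\right).$$

Conversely, take $\mu$ disjoint members of $U$. For each such $u=(a_1,a_2,c)$, form the trips $(a_1,u,a_2)$ and $(u',c,c')$. For each remaining $c$, form $(u,c,u')$. Divide the unused teams of $Z$ into full trips arbitrarily. For a team at the first venue, this itinerary has length $18q-\mu$.

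Any two hosts within one of these trips are near. A team at the second venue can therefore visit the same triples, with any middles, in distance $16q$. Split the teams of that venue into two groups of $m$, and give these groups the two other choices of middle in each triple. A Latin square of order $m$ for each of the three groups now gives a plan. By Lemma 2, a uniform schedule attains the lower bound. □

**Theorem 2.** *It is NP-hard to approximate BTTP or BTTP\* within a factor of $1.0001$, even for metrics in which all nonzero distances belong to $\{2,3,4\}$ and one league occupies two venues.*

*Proof.* By Lemma 6, such an approximation would distinguish $\mu\ge0.979q$ from $\mu\le0.97q$, because

$$\frac{230/3-0.97}{230/3-0.979}>1.0001. \qquad\square$$

## 5. Collinear Teams

The schedule of Lemma 5 is full. So on two lines it is NP-hard to find a shortest full schedule, even when $X$ is clustered. On one line, this restricted problem has an explicit solution.

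**Proposition 1.** *If all teams lie on one line and $X$ is clustered, then a shortest full schedule can be found in polynomial time.*

*Proof.* Sort both leagues from left to right, and divide $Y$ into consecutive triples. Let the leftmost $m$ teams of $X$ use the right member of each triple as their middle, the next $m$ the central member, and the rightmost $m$ the left member. Three Latin squares give a plan, and Lemma 2 gives a full schedule in which every $y$ travels $ILB_y$.

Fix a point of the line that is not a venue, with $\beta$ teams of $Y$ on its left. It suffices to show that our schedule minimizes the number of times the teams of $X$ pass this point.

In any full schedule, let $\mu_x$ count the middles of $x$ to the left of the point. By Lemma 1, $\sum_x\mu_x=m\beta$. These middles are joined to $2\mu_x$ ends, while $\beta-\mu_x$ ends lie on the left. So at least $|3\mu_x-\beta|$ legs between middles and ends pass the point. Equality holds in our schedule, where at most one triple straddles it. The legs to and from home pass the point $n-\beta-m+\mu_x$ times if $x$ is on its left, and $\beta-\mu_x$ times otherwise.

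We must therefore minimize $\sum_x\left(|3\mu_x-\beta|\pm\mu_x\right)$ subject to $\sum_x\mu_x=m\beta$, where the plus sign applies to the teams on the left. Put $f=\lfloor\beta/3\rfloor$. Each unit increase of $\mu_x$ up to $f$ changes its term by at most $-2$, and each increase beyond $f+1$ changes it by at least $2$.

If $3\mid\beta$, the step from $f$ to $f+1$ also costs at least $2$, so it is optimal to take every $\mu_x=f$. Otherwise the cost of this step lies in $[-2,2]$, and is smaller for the teams on the right. It is then optimal to give $f+1$ to the rightmost $m(\beta-3f)$ teams and $f$ to the others. In both cases, these are the values in our schedule. □

## 6. Conclusion

We have strengthened the NP-completeness theorem for BTTP and BTTP\* in two directions. Exact optimization is strongly NP-hard on two parallel lines, even with all individual routing problems solved. For general metrics, there is a constant limit on approximation.

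Proposition 1 does not settle the unrestricted problem on a line. Shorter trips allow teams to stagger their home stands, and they cannot be avoided when $3\nmid n$.

**Problem 1.** *Is BTTP NP-hard when all teams lie on one line?*

Our reduction relies on Lemma 1, which forces all trips of a league into common rounds. This lemma uses the bipartite structure.

**Problem 2.** *Is the single-league TTP NP-hard on two parallel lines?*

Finally, the constant in Theorem 2 is far from the ratios achieved by known algorithms.

**Problem 3.** *Determine the best approximation ratio attainable in polynomial time for metric BTTP.*

## Appendix A.

We prove Lemmas 1 to 4 in order.

*Proof of Lemma 1.* Number the trips of a team $0,\dots,m-1$. Trip $i$ is preceded by exactly $3i$ away games and at most $3(i+1)$ home games. It is followed by at most $3(m-i)$ home games, and so is preceded by at least $3i$. Thus it lies within slots $6i+1,\dots,6i+6$.

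Exactly $n$ teams are away in slot $6i+1$, and exactly $n$ in slot $6i+6$. So $n$ teams make this trip in the first half of the window, and the other $n$ make it in the second half. A team cannot change halves between consecutive windows, since it would then have six consecutive home or away games. Hence only two home-away patterns occur.

Teams with the same pattern never meet, so one pattern belongs to $X$ and the other to $Y$. During each trip of $X$, every $y$ hosts one team in each of the three slots. It is therefore a middle once and an end twice. □

*Proof of Lemma 2.* In a given round, join the two ends of each assigned triple by an edge. This gives a $2$-regular multigraph on $Y$. Orient each of its cycles cyclically, and let every trip run from the tail of its edge, through its middle, to the head. Every $y$ then has one visitor in each of the three slots. Play round $j$ in slots $6j-5,6j-4,6j-3$.

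Divide $X$ into $m$ triples sharing a venue, and divide $Y$ into $m$ arbitrary triples. In slots $6j-2,6j-1,6j$, let the $i^{\text{th}}$ triple of $Y$ visit the $(i+j)^{\text{th}}$ triple of $X$, with indices modulo $m$. Every $y$ then attains (1). It remains to order each set of nine games so that *no-repeat* holds.

The six perfect matchings of $K_{3,3}$ form two *classes*, the even and the odd permutations. Each class partitions the nine games, and two perfect matchings are disjoint exactly when they are distinct members of one class. Let $F$ and $F'$ be the pairs of this $K_{3,3}$ that meet immediately before and immediately after the three slots. Both are matchings, possibly empty. They are disjoint, because all their games take place at venues of $Y$. We need to order one class so that its first member avoids $F$ and its last member avoids $F'$.

If $|F|=|F'|=3$, they belong to the same class, and we play $F'$ first and $F$ last. Otherwise, assume by symmetry that $|F|\le2$. Extend $F'$ to a perfect matching and use its class. Some member of the class avoids $F$, and we play it first. At most one of the other two meets $F'$, so one of them can be played last. □

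*Proof of Lemma 3.* We reduce from exact cover by $4$-sets. Here we are given a family $\mathcal F$ of $4$-subsets of a set $V$ with $4\mid|V|$, and ask whether some subfamily partitions $V$. Its NP-hardness follows from that of exact cover by $3$-sets (Garey & Johnson, 1979): add $r$ new elements to a ground set of size $3r$, and extend each triple by one new element in all possible ways.

*Step 1: a linear system.* Let $B=3^t$, with $t$ even and specified below. Introduce integer variables $\xi_S$ for $S\in\mathcal F$, and $\xi_{v,1},\dots,\xi_{v,t}$ for $v\in V$, all ranging over $\{0,\dots,B\}$. With the convention $\xi_{v,0}=0$, impose for each $v\in V$ and $1\le i\le t$ the equations

$$\xi_{v,i-1}+3\xi_{v,i}=\begin{cases}B&i\text{ odd},\\3B&i\text{ even},\end{cases}\qquad\qquad \xi_{v,t}+\sum_{S\ni v}\xi_S=B .$$

By induction, the equations on the left have the unique solution $\xi_{v,i}=3^{t-i}$ for odd $i$ and $\xi_{v,i}=B-3^{t-i}$ for even $i$. In particular $\xi_{v,t}=B-1$, so the equation on the right becomes $\sum_{S\ni v}\xi_S=1$. The system is therefore solvable iff an exact cover exists.

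Write the system as $A\xi=B\gamma$, with rows $\rho=1,\dots,R$ and columns $j=1,\dots,N$. The entries of $A$ lie in $\{0,1,3\}$, and every column has sum $4$. Each row sum $d_\rho$ is at least $\gamma_\rho$, and $\sum_\rho\gamma_\rho=|V|(2t+1)$ is divisible by $4$. Hence

$$\phi=N-\tfrac14\sum_\rho\gamma_\rho$$

is a nonnegative integer.

Put $G=4(R^4+N+2)$, and let $t$ be the least positive even integer with $3^t>10G^5$. Since $R=|V|(t+1)$ and $N=|\mathcal F|+|V|t$, this $t$ is logarithmic in the input size. By minimality $B\le90G^5$, so $B$ is polynomially bounded.

*Step 2: the items.* The heavy and light items below adapt the "actual" and "dummy" elements in Garey and Johnson's (1979) reduction to 4-PARTITION. Give row $\rho$ the code

$$\kappa_\rho=G^5+\rho^4G^4+\rho^3G^3+\rho^2G^2+\rho G .$$

The *small* items are:

- for each row $\rho$, $\gamma_\rho+3$ *heavy* items of weight $\kappa_\rho+1$;
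- for each row $\rho$, $d_\rho-\gamma_\rho+3$ *light* items of weight $\kappa_\rho$;
- $\phi$ *fillers* of weight $4$.

A *large* item with *room* $r$ has weight $B-r$. The large items are:

- for each column $j$, one item with room $\sum_\rho A_{\rho j}\kappa_\rho+4$;
- for each row $\rho$, three items with room $\kappa_\rho+1$ and three with room $\kappa_\rho$.

Every room is less than $5G^5<B/2$. The total weight of the small items and the sum of the rooms both equal $\sum_\rho(d_\rho+6)\kappa_\rho+3R+4N$. Consequently $m=B(N+6R)$, and (2) holds.

*Step 3: a packing gives a solution.* No bin holds two large items, and the $N+6R$ large items occur $m$ times in total. So each bin holds exactly one, and its small items fill the room exactly. At most four of them are heavy or light. Since $4R^4<G$ and $4+4N<G$, no carries occur when their weights are added in base $G$.

Comparing digits, a room $\kappa_\rho+1$ must be filled by one heavy item of row $\rho$, and a room $\kappa_\rho$ by one light item of that row.

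The room of column $j$ must hold exactly four heavy or light items, and the first four power sums of their row indices are prescribed. By Newton's identities, these sums determine the multiset of indices, so row $\rho$ occurs $A_{\rho j}$ times. The last digit shows that the number of heavy items is divisible by $4$. Thus the four items are all heavy or all light.

Let $\xi_j\in\{0,\dots,B\}$ count the bins of column $j$ in which they are heavy. Counting all occurrences of the heavy items of row $\rho$ gives

$$(\gamma_\rho+3)B=3B+\sum_jA_{\rho j}\xi_j .$$

Hence $A\xi=B\gamma$.

*Step 4: a solution gives a packing.* Place each large item in $B$ bins of its own. In each bin with room $\kappa_\rho+1$ or $\kappa_\rho$, reserve a place for one item of that weight. In $\xi_j$ of the bins of column $j$, reserve $A_{\rho j}$ heavy places for every row $\rho$. In its other $B-\xi_j$ bins, reserve the corresponding light places and one place for a filler. Every bin then has weight $B$.

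Row $\rho$ has $(\gamma_\rho+3)B$ heavy places and $(d_\rho-\gamma_\rho+3)B$ light places. Summing the equations gives $4\sum_j\xi_j=B\sum_\rho\gamma_\rho$, so there are $\sum_j(B-\xi_j)=\phi B$ places for fillers.

For each weight, list its places bin by bin and deal the items of that weight into them cyclically. Every item is used exactly $B$ times. A bin has at most one place for a filler. It has at most three places for any other small weight, and at least three items of that weight exist. So no bin receives the same item twice. □

*Proof of Lemma 4.* For $\tau\ge0$, define

$$e(\tau)=\sqrt{\tau^2+9K^2}-\tau .$$

A leg that changes lines and has horizontal extent $\tau$ has length $\tau+e(\tau)$. The function $e$ is positive, decreasing and convex, and

$$e(0)=3K,\qquad e(4K)=K,\qquad e'(4K)=-\tfrac15,\qquad e(7K)>\tfrac K2 .$$

We also use $n^2\sigma\le K/100$ and $2K\le\Delta\le2K+n\sigma$.

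We need one counting fact. Suppose that a set of teams is partitioned into triples, and that $N(\tau)$ teams have abscissa greater than $\tau$. At least $\lceil N(\tau)/3\rceil$ triples reach beyond $\tau$, with equality for consecutive triples. If $3\mid N(\tau)$ and some triple straddles $\tau$, at least one more does. Integrating over $\tau$ gives the following.

(∗) *The sum of $\max s$ over the triples is minimized by consecutive triples. Each straddled gap between neighbouring abscissas that has a multiple of three teams on its right increases the sum by at least the length of the gap.*

*Step 1: one gadget, seen from the left.* Use the coordinates of Table 1, and write $v=z_{3w-3}$. Define the *left cost* of a full trip $(p,q,r)$ to be $s(p)+D_{p,q}+D_{q,r}+s(r)$. This equals

$$2\max\{s(p),s(q),s(r)\}\ +\ 2\big(\min\{s(p),s(r)\}-s(q)\big)^+\ +\ \sum e(\tau), \tag{3}$$

where the sum runs over those of the legs $pq$ and $qr$ that change lines, and $\tau$ is the horizontal extent of the leg. All three terms are nonnegative, since only $a$ and $z_1$ have negative abscissas. Each change of line contributes more than $K/2$.

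A *routing* is a partition of the gadget into full trips. We single out two kinds.

- A *left $Q$-routing* uses the $Q$-triples, and no middle is a left member.
- A *left $P$-routing* uses the $P$-triples, has $z_2$ and $c$ as middles, and has no middle $z_{3l}$ with $1\le l\le w-2$.

By (3), every left $Q$-routing has left cost

$$W=4\Delta+2\sum_{l=1}^{w-2}s(z_{3l})\ \le\ 4\Delta+\frac K{100},$$

and every left $P$-routing has left cost

$$K+2\sum_{l=1}^{w-2}s(z_{3l+2})+(2\Delta+3K)=W+4K+4(w-2)\sigma-2\Delta=W+4 .$$

We claim that every routing of left cost less than $W+\sigma/5$ is of one of these kinds. Consider such a routing.

Suppose first that $v$ and $c$ lie in different trips. The first terms in (3) sum to at least $4\Delta$, so no leg changes lines. Thus $\{a,b,c\}$ is a trip. By (∗), the upper line is divided into $Q$-triples, since any other division costs at least $2\sigma$ more. A left middle also costs at least $2\sigma$ more. So we have a left $Q$-routing.

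Now suppose that $v$ and $c$ lie in the same trip. If they are adjacent in it, the trip costs at least $2\Delta+3K$. If not, its middle has abscissa at most $n\sigma$, and it costs at least $2\Delta+2(\Delta-n\sigma)\ge2\Delta+\frac72K$.

Assume that $b$ lies in another trip. Then $b$ is adjacent to some $z_l$ with $l\le3w-4$, or else $a$ is the middle of that trip. The trip accordingly costs at least $e(n\sigma)\ge3K-n\sigma$ or at least $2(4K-\sigma)$, and in either case at least $2K$. The routing then costs at least $2\Delta+5K>W+\sigma$, a contradiction.

So $\{b,c,v\}$ is a trip. It costs $2\Delta+3K$ if $c$ is its middle, and at least $K/2$ more otherwise.

The remaining teams are $a,z_1,\dots,z_{3w-4}$. Let $z_h$ be the rightmost team in the trip containing $a$, so that $h\ge2$. This trip straddles at least $(h-2)/3$ of the gaps following $z_2,z_5,z_8,\dots$. By (∗), the first terms in (3) exceed their sum for the $P$-triples by at least $\frac23(h-2)\sigma$. By convexity, a change of line at $a$ contributes at least

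$$e\big(4K+(h-2)\sigma\big)\ \ge\ K-\tfrac15(h-2)\sigma .$$

The routing thus costs at least $W+4+\frac7{15}(h-2)\sigma$, which forces $h=2$.

Unless $z_2$ is the middle of $\{a,z_1,z_2\}$, the leg $az_1$ occurs and contributes $e(4K-\sigma)\ge K+\sigma/5$. So $z_2$ is a middle, and so is $c$. As before, (∗) and the second term of (3) show that the other trips are $P$-triples without leftmost middles. This proves the claim.

*Step 2: one gadget, seen from the right.* The *right cost* of $(p,q,r)$ is $-s(p)+D_{p,q}+D_{q,r}-s(r)$, which is (3) with $s$ replaced by $-s$. A *right $Q$-routing* uses the $Q$-triples, and no middle is a right member. All such routings have the same right cost $E\le8K+2\sigma$.

In any routing, the trip containing $a$ has $\min s=-4K$. Every other trip has $\min s\le n\sigma$, since only $v$ and $c$ lie farther to the right. A routing with a change of line therefore costs more than $8K-K/100+K/2>E+\sigma$. For routings without one, we apply the mirror images of (∗) and (3). It follows that every routing other than a right $Q$-routing has right cost at least $E+\sigma$.

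*Step 3: trips stay within gadgets.* Fix $x\in X$. Call an itinerary *local* if it is a union of routings of the gadgets.

A vertical line separating $x$ from $N$ teams of $Y$ must be crossed at least $2\lceil N/3\rceil$ times. Integrating gives a lower bound $\Lambda$ on the length of every itinerary. It equals twice the sum, over the consecutive triples of $Y$, of the horizontal distance from $x$ to the farthest member. These triples lie within gadgets.

Empty vertical strips of width at least $9nK$ separate neighbouring gadgets, and separate $x$ from $Y$. An itinerary that is not local has more than $m$ trips, or has a trip meeting two gadgets. Either way it crosses one of these strips two extra times, and so has length at least $\Lambda+18nK$.

Let $\ell$ be the horizontal distance from $x$ to the far side of some gadget. Each consecutive triple of that gadget contributes at least $2\ell-14K$ to $\Lambda$. Each full trip within the gadget travels at most $2\ell+14K$ horizontally and $12K$ vertically. So every local itinerary has length at most $\Lambda+40mK<\Lambda+14nK$. Hence every itinerary of length at most $ILB_x+3$ is local.

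*Step 4: the true lengths.* We now use the translated coordinates. Translation changes the left costs of all routings of a gadget by the same amount, and likewise their right costs.

For $x\in X_2$, the length of a local itinerary is $2mH'$, plus its left cost, plus the *correction*

$$\sum_p e\big(H'+s(p)\big),$$

where $p$ runs over its ends on the upper line. For $x\in X_3$, the same holds with the right cost and $e(H'-s(p))$. Since $e(\tau)\le9K^2/(2\tau)$, either correction lies between $0$ and $9n^{-3}\le n^{-2}$.

Steps 1 and 2 now give (iii). They also show that an itinerary of length at most $ILB_x+3$ uses only left $Q$-routings if $x\in X_2$, and only right $Q$-routings if $x\in X_3$. Among these, the correction is smallest when every middle is as near to $x$ as permitted, that is, central. This proves (ii).

For $x\in X_1$, the formula for $X_2$ holds with $H$ in place of $H'$, and the correction is at most $\frac92n^{10}\le\sigma/20$. The length is additive over gadgets, so we consider one gadget. A routing of neither kind in Step 1 is longer than the standard $P$-routing by at least $\sigma/5-4-\sigma/20>3$.

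As $e$ is decreasing, the best left $P$-routing is the standard one, whose upper middles are $z_2,z_4,z_7,\dots,z_{3w-5}$. The best left $Q$-routings have upper middles $z_2,z_5,z_8,\dots,z_{3w-4}$. The correction of the latter exceeds that of the former by

$$\sum_{l=1}^{w-2}\Big(e\big(H+s(z_{3l+1})\big)-e\big(H+s(z_{3l+2})\big)\Big)\ \ge\ \sigma\,|e'(2H)|\ \ge\ \sigma\cdot\frac{9K^2}{15H^2}=\frac{3n}5\ \ge\ 60 .$$

Here we used $|e'(\tau)|=9K^2/\big(\lambda(\lambda+\tau)\big)$ with $\lambda=\sqrt{\tau^2+9K^2}$, and $\lambda\le3H$ at $\tau=2H$.

This outweighs the difference of $4$ in left cost. So the standard $P$-routing is optimal, and every routing within $3$ of it is a left $P$-routing. This proves (i). □
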